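\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\newtheorem{theo}{Theorem}
\newtheorem{lemm}{Lemma}
\newtheorem{corr}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{slem}{Lemma}
\renewcommand{\theprop}{\Alph{prop}}
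\renewcommand{\theslem}{\Alph{slem}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{The Exact Price of an Unknown Noise Graph in\\ High-Dimensional Multi-Response Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much accuracy is lost in a multi-response linear model when the noise follows an unknown Gaussian graphical model and the $m$ responses far outnumber the $n$ observations. For standard Gaussian design and unit noise variances, we compute the limiting minimax ratio of the squared error to that of an oracle who knows the noise covariance. The condition number is unrestricted. The ratio is $m^{2k/n}$ for graphs of slowly growing maximum degree $k$. It is $2m^{2/n}$ for trees, and the same for all walk-summable models, however dense. It is infinite for graphs of treewidth two. The upper bounds come from an alternating procedure that replaces covariance estimation by a transport map applied to the residuals. They extend, with the same constants, to structured parameters whose complexity is measured by Gaussian width.
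\end{abstract}

\section{Introduction}

Correlated noise can make a multi-response regression much more accurate, provided that the correlation is exploited \cite{zellner,rlz}. Consider the pooled model
\begin{equation}\label{eq:model}
y_i=X_i\theta^*+\eta_i,\qquad \eta_i\sim\cN(0,\Sigma_*),\qquad i=1,\dots,n,
\end{equation}
where $y_i\in\R^m$, $X_i\in\R^{m\times p}$, and $\Sigma_*$ is positive definite with unit diagonal. In this paper the observations are independent, and the $X_i$ have independent standard Gaussian entries and are independent of the noise. Write
\[
\Omega=\Sigma_*^{-1},\qquad \tau_*^2=\frac{1}{n\tr\Omega}.
\]
To first order, the squared error per coordinate is $1/(mn)$ for ordinary least squares and $\tau_*^2$ for the oracle, which runs generalized least squares (GLS) with the true $\Sigma_*$. The gain $\tr\Omega/m$ can be large only when $\Sigma_*$ is ill-conditioned. The question is how much of this gain survives when $\Sigma_*$ is unknown.

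Chen and Banerjee \cite{cb16} introduced \emph{alternating estimation} (AltEst) for a generally structured $\theta^*$, following the analysis of alternating minimization by Jain and Tewari \cite{jt}. Their error bound approaches its oracle counterpart when each iteration receives fresh samples, numbering at least a multiple of $m$ times the squared condition number of $\Sigma_*$. They later removed resampling for alternating minimization \cite{cb18}. These methods invert the sample covariance of the residuals, and so need $n\ge m$. For $m>n$, it was suggested in \cite{cb16} that one assume $\Omega$ sparse and use the graphical Lasso \cite{fht} or CLIME \cite{cll}. Plug-in methods of this kind have been analyzed for seemingly unrelated and panel regressions \cite{flm,tcm,bcl}, under regularity conditions that make the covariance consistently estimable. A separate line of work recovers the graph of an ill-conditioned Gaussian model when its nonzero partial correlations are bounded below \cite{mvl,kkmm}. Neither line identifies the best achievable error for $\theta^*$.

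We identify it, including the constant. The \emph{price} of a class of covariances is the limiting minimax ratio of the squared error to the oracle value $p\tau_*^2$ (Definition \ref{def:price}). The \emph{noise graph} joins $j$ and $l$ when $\Omega_{jl}\ne0$. Theorem \ref{thm:price} gives the following values.
\begin{center}
\begin{tabular}{lll}
\toprule
Noise model & Regime & Price\\
\midrule
Maximum degree $k$ & $n\gg k\log m$ & $1$\\
Maximum degree $k$ & $1\ll k\le m^{o(1)}$ & $\lim m^{2k/n}$\\
Forests & $n\ll m$ & $\lim 2m^{2/n}$\\
Walk-summable, on any graph & $n\ll m$ & $\lim 2m^{2/n}$\\
Treewidth two & $n\ll m$ & $\infty$\\
\bottomrule
\end{tabular}
\end{center}
Thus the hope expressed in \cite{cb16} is justified for row-sparse $\Omega$, whatever its conditioning, and $k\log m$ is the critical sample size. It fails when sparsity only limits the total number of edges. With fewer than $m$ edges, half of the information can be out of reach for all $n\ll m$. With fewer than $2m$ edges, almost all of it can be. On the other hand, sparsity is not necessary: under walk-summable noise, which includes all noise with nonnegative partial correlations, $n\gg\log m$ observations recover half of the information.

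Our procedure does not estimate $\Sigma_*$ or its graph, and the graph cannot be recovered in our hardest examples. We show that any bounded vector field on residual matrices yields an update whose error is inversely proportional to the divergence of the field. We then build a field of large divergence from Knothe's map \cite{knothe}, as in Gromov's proof of the isoperimetric inequality \cite{ms}. The resulting iteration converges linearly on a single data set. The lower bounds rest on the observation that a randomly chosen noise graph behaves like a random code above channel capacity.

Section \ref{sec:alg} describes the procedure, and Section \ref{sec:analysis} states the upper and lower bounds. The supplement contains the proofs.

\section{Alternating Estimation with More Responses than Observations}\label{sec:alg}

Let $Y,E\in\R^{m\times n}$ have columns $y_i,\eta_i$, and put $\cX\theta=[X_1\theta,\dots,X_n\theta]$, so that $Y=\cX\theta^*+E$. The adjoint of $\cX$ is $\cX^*$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_2$ for the operator norm, and $\Pi$ for Euclidean projection. The structure of $\theta^*$ is described by a known closed convex set $\cK\ni\theta^*$, such as $\R^p$ or a norm ball with $\theta^*$ on its boundary. The structure of the noise is described by the combinations of responses that might have small variance.

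\begin{defn}[Contrast Family]
A \emph{$(k,N)$-family} is a finite union $\cV$ of subspaces of $\R^m$ of dimension at most $k+1$, such that for each $j$ at least one and at most $N$ of the subspaces contain a vector with $v_j\neq0$. A matrix $W\in\R^{m\times m}$ is a \emph{$\cV$-weight} if its rows lie in $\cV$ and $\tr W>0$.
\end{defn}

We use two families. The vectors with at most $k+1$ nonzero entries form a $(k,N)$-family $\cV_k$ for any $N\ge\binom{m-1}{k}$. The lines spanned by $e_j\pm e_l$, $j\ne l$, form a $(0,2m)$-family $\cV_\pm$.

\textbf{The Vector Field:} Fix a $(k,N)$-family and a scale $h>0$. Set
\[
n_0=k+2+\lfloor\sqrt{kn}\rfloor,\qquad n'=n-n_0,\qquad \nu=\frac1{2\log(mn)},
\]
and assume $n'\ge2$. For $R\in\R^{m\times n}$ with rows $r_1,\dots,r_m$, we define $\psi_h(R)\in\R^{m\times n}$ in three steps.
\begin{enumerate}
\item Given at most $N$ centers $c\in\R^{n'}$, let $q$ be the average of the Student densities proportional to $(|y-c|^2+h^2)^{-(n'+\nu)/2}$. The \emph{Knothe map} of these centers is the increasing triangular map that sends $q$ to the uniform law on the unit ball, by matching successive conditional quantiles.

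\item Fix every row except $r_j$. The values of $r_j$ for which $v^TR=0$ for some $v\in\cV$ with $v_j=1$ form at most $N$ affine subspaces $\cL\subset\R^n$ of dimension at most $k$. Draw a standard Gaussian $G\in\R^{n_0\times n}$, let $P$ project onto $\ker G\cong\R^{n'}$, and let $\hat c_\cL$ minimize $|G(r_j-c)|$ over $c\in\cL$. Evaluate the Knothe map of the centers $P\hat c_\cL$ at $Pr_j$. Let $F_j(R)\in\R^n$ be the expectation of the result over $G$.

\item Put
\begin{equation}\label{eq:dj}
d_j(R)=\min_{v\in\cV,\ v_j=1}\sqrt{|v^TR|^2+h^2|v|^2},\qquad V(R)=\Big(\sum_j d_j(R)^{-2}\Big)^{1/2}.
\end{equation}
Row $j$ of $\psi_h(R)$ is $F_j(R)/(d_j(R)V(R))$.
\end{enumerate}
Since $|F_j|\le1$, we have $|\psi_h|\le1$. With $Z\in\R^{m\times n}$ standard Gaussian, define the \emph{score} and the \emph{slope}
\begin{equation}\label{eq:score}
S_h(R)=\E_Z\,\psi_h(R+hZ),\qquad D_h(R)=h^{-1}\,\E_Z\langle Z,\psi_h(R+hZ)\rangle .
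\end{equation}
The slope is the divergence of the score.

\textbf{The Iteration:} Algorithm \ref{alg} alternates between scoring the residuals and updating the coefficients. Before an iterate is used, it is rounded through a random sketch. This limits the number of iterates that can occur, which lets all iterations share the same data. The idea is the description-length principle of adaptive data analysis \cite{dwork}.

\begin{algorithm}[h]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
\caption{Alternating Estimation with Transport Scores}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $(\cX,Y)$, start $\theta_0\in\cK$, scales $h_t=2^{-t}h_0>0$, integers $T,M$
\STATE Draw a standard Gaussian $\Phi\in\R^{M\times p}$
\FOR{$t=0$ to $T-1$}
\STATE Let $z_t$ be a nearest point of $(h_t/2)\mathbb{Z}^M$ to $\Phi\theta_t$
\STATE Let $\bar\theta_t$ be the least-norm minimizer of $|\Phi\theta-z_t|$ over $\cK$, and let $R_t=Y-\cX\bar\theta_t$
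\STATE If $h_tD_{h_t}(R_t)<64\sqrt M$, stop and return $(\theta_t,h_t)$
\STATE Set $\theta_{t+1}=\Pi_\cK\big(\bar\theta_t+\cX^*S_{h_t}(R_t)/D_{h_t}(R_t)\big)$
\ENDFOR
\RETURN $(\theta_T,h_T)$
\end{algorithmic}
\end{algorithm}

\textbf{The Final Step:} One further update gives the exact constant. Fix $\delta\in(0,1/2)$ and run Algorithm \ref{alg} on the first $\lceil\delta n\rceil$ observations, obtaining $(\check\theta,h)$. Put $h'=h/\delta$. Using only the remaining observations, form $R=Y-\cX\check\theta$ and output
\begin{equation}\label{eq:final}
\hat\theta=\begin{cases}\Pi_\cK\big(\check\theta+\cX^*S_{h'}(R)/D_{h'}(R)\big)&\text{if }h'D_{h'}(R)\ge1,\\ \check\theta&\text{otherwise.}\end{cases}
\end{equation}

\section{Statistical Guarantees and Their Optimality}\label{sec:analysis}

We first bound the error of one update in terms of the slope, and then bound the slope from below. Combining the two gives guarantees for the whole procedure, which we match with lower bounds. We begin with the classes of noise and the measure of complexity.

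\begin{defn}[Noise Classes]
Among positive definite $\Sigma_*$ with unit diagonal, $\cD_k$ consists of those whose noise graph has maximum degree at most $k$. The class $\cT_r$ consists of those whose graph has treewidth at most $r$, so $\cT_1$ corresponds to forests. The \emph{walk-summable} class $\cW$ consists of those for which $\Omega$ is a finite sum of matrices $uu^T$, each $u$ having at most two nonzero entries.
\end{defn}

This description of $\cW$ is equivalent to the usual one \cite{mjw,boman}. The class contains $\cT_1$ and every $\Sigma_*$ for which $\Omega$ is diagonally dominant or has nonpositive off-diagonal entries.

\begin{defn}[Width]
Let $\cA$ be the closed cone generated by $\cK-\theta^*$, and let $g\sim\cN(0,I_p)$. We denote by $w\ge1$ any number with $\E|\Pi_\cA g|^2\le w^2$.
\end{defn}

One may take $w^2$ to be one plus the squared Gaussian width of $\cA\cap\mathbb{S}^{p-1}$ \cite{almt}. For $\cK=\R^p$ one may take $w^2=p$. For an $s$-sparse $\theta^*$ on the boundary of an $L_1$ ball, $w^2=O(s\log(ep/s))$.

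\subsection{Update of the Coefficient Vector}\label{sec:coef}

\begin{lemm}\label{lem:pivot}
Let $E$ be any random matrix independent of $\cX$. Fix $\theta$ and $h$, and put
\[
\Delta=\theta^*-\theta,\qquad R=Y-\cX\theta,\qquad \zeta=\cX^*S_h(R)-D_h(R)\Delta .
\]
Then every convex $f:\R^p\to[0,\infty)$ satisfies
\begin{equation}\label{eq:cx}
\E f(\zeta)\le \E f\big(\sqrt{1+|\Delta|^2/h^2}\;g\big).
\end{equation}
Moreover, whenever $D_h(R)>0$,
\begin{equation}\label{eq:step}
\big|\Pi_\cK\big(\theta+\cX^*S_h(R)/D_h(R)\big)-\theta^*\big|\le|\Pi_\cA\zeta|/D_h(R).
\end{equation}
\end{lemm}

\textbf{Remark:} The proof uses only that $\psi_h$ is measurable and $|\psi_h|\le1$. The matrix $Z$ acts as an artificial predictor with known coefficient $h$, which calibrates the step size. Similar Gaussian randomization underlies data fission \cite{fission}, and related divergence corrections are used for de-biasing in \cite{bz}.

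\subsection{Adaptation to the Noise Covariance}\label{sec:noise}

For a $(k,N)$-family, define
\begin{equation}\label{eq:kappa}
\kappa=n'\Big(\frac{\nu}{e\,n'N}\Big)^{1/n'}\sqrt{1-\frac{k}{n_0-1}}\;-\;2 .
\end{equation}
If $n\to\infty$, $k=o(n)$ and $\log(mN)=O(n)$, then $\kappa=(1+o(1))\,nN^{-1/n}$.

\begin{lemm}\label{lem:slope}
Assume $\kappa>0$. For every $h>0$, every $R\in\R^{m\times n}$ and every $\cV$-weight $W$,
\[
D_h(R)\ \ge\ \frac{\kappa\,\tr W}{\sqrt{|WR|^2+(n+1)h^2|W|^2}}-\frac1{nh}.
\]
\end{lemm}

\textbf{Remark:} In \cite{cb16}, a working covariance $\Sigma$ enters the error through $\xi(\Sigma)=\sqrt{\tr(\Sigma^{-1}\Sigma_*\Sigma^{-1})}/\tr\Sigma^{-1}$. For $W=\Sigma^{-1}$, the ratio $|WE|/(\sqrt n\tr W)$ is the empirical version of $\xi(\Sigma)$. So one field competes with all $\cV$-weights at once and loses only the factor $N^{1/n}$. Transport maps have also been used to define multivariate ranks \cite{cghh}. Here the transported density is a universal mixture for one row given the others, and it need not resemble the law of the noise.

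For $\Sigma_*\in\cD_k$, the matrix $\Omega$ is itself a $\cV_k$-weight. For $\Sigma_*\in\cW$ it may be dense, but one neighbor per response accounts for half of its trace.

\begin{lemm}\label{lem:trace}
Let $\Sigma_*\in\cW$ and $\rho_j=\max_{l\ne j}|(\Sigma_*)_{jl}|$. Then
\[
\tr\Omega\le\sum_{j=1}^m\frac1{1-\rho_j}.
\]
\end{lemm}

This refines the bound $m/(1-\max_j\rho_j)$, proved in \cite{sgj} under nonnegative partial correlations. That conditioning on a single neighbor is effective in walk-summable models of bounded degree was shown in \cite{kkmm}. Lemma \ref{lem:trace} has no dependence on the degree.

\begin{corr}\label{cor:weights}
Suppose either that \emph{(i)} $\Sigma_*\in\cD_k$, $\cV=\cV_k$ and $c_*=1$, or that \emph{(ii)} $\Sigma_*\in\cW$, $\cV=\cV_\pm$ and $c_*=2$. Then there are $\cV$-weights $W,W'$ with a common trace $\cI\ge\tr\Omega/c_*$ such that $(W\Sigma_*W^T)_{jj}=W_{jj}$ for all $j$, and
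\[
\tr(W'\Sigma_*W'^T)\le4\cI,\qquad |W|^2=|W'|^2\le2\|\Omega\|_2\,\cI,\qquad \|W'\|_2\le3\|\Omega\|_2 .
\]
\end{corr}

\subsection{Error Bounds for Alternating Estimation}\label{sec:alt}

The first bound is non-asymptotic and makes no assumption on the law of the noise.

\begin{theo}\label{thm:iter}
Let $E$ be independent of $\cX$. Fix $\theta_0\in\cK$, $h_0\ge8|\theta_0-\theta^*|$, $M\ge64w^2$, and a $\cV$-weight $W$ with
\begin{equation}\label{eq:size}
\kappa\tr W\ge400\big(\sqrt{nM}\,|W|+M\|W\|_2\big).
\end{equation}
With probability at least $1-Te^{-M}-3e^{-M/32}$, every iterate of Algorithm \ref{alg} satisfies $|\theta_t-\theta^*|\le h_t/8$, and the output $(\check\theta,h)$ satisfies
\[
8|\check\theta-\theta^*|\le h\le\max\Big\{2^{-T}h_0,\ \frac{130\sqrt M\,|WE|}{\kappa\tr W}\Big\}.
\]
\end{theo}

The algorithm does not need to know $W$. We now return to the model \eqref{eq:model} and add the final step. In asymptotic statements, all quantities except $\delta$ may depend on $n$.

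\begin{theo}\label{thm:sharp}
In either case of Corollary \ref{cor:weights}, let $n,m\to\infty$ with $k=o(n)$, $\log m=O(n)$ and $(\log N)/n\to\beta<\infty$. Suppose that $M\ge\max\{64w^2,2\log T\}$, that $M\to\infty$, and that
\begin{equation}\label{eq:rank}
M=o\big(n\tr\Omega/\|\Omega\|_2\big).
\end{equation}
Let $(\theta_0,h_0)$ be independent of the data, with $8|\theta_0-\theta^*|\le h_0\le2^T\tau_*$ with probability tending to one. Then there are events $\cG_n$ with $\P(\cG_n)\to1$ on which the estimator \eqref{eq:final} satisfies
\[
\limsup_{n\to\infty}\ \frac{\E\big[|\hat\theta-\theta^*|^2\,\mathbf 1_{\cG_n}\big]}{w^2\tau_*^2}\ \le\ \frac{1+2\delta^2}{1-\delta}\;c_*\,e^{2\beta/(1-\delta)} .
\]
\end{theo}

\textbf{Remark:} As $\delta\to0$, the bound tends to $c_*e^{2\beta}$. The effective rank $\tr\Omega/\|\Omega\|_2$ lies between $1$ and $m$, so \eqref{eq:rank} always allows $w^2=o(n)$. For the block-diagonal covariance in the experiments of \cite{cb16}, it allows $w^2=o(mn)$. A very crude start is enough, because $h_0/\tau_*$ constrains $M$ only through its iterated logarithm.

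\textbf{Computation:} The expectations over $Z$ and the sketches $G$ can be replaced by averages of $B$ fresh draws per iteration. Lemma \ref{lem:pivot} holds for these averages by the same proof. The estimate of $hD_h$ has variance at most $mn/B$, so $B=Tmn^4$ changes $1/n$ to $2/n$ in every use of Lemma \ref{lem:slope}, outside an event of probability $O(1/n)$. The Knothe maps involve only univariate Student and Beta distribution functions and quantiles. Given the start and the convex programs over $\cK$, the number of such evaluations and arithmetic operations is polynomial in $m,n,p,M,T$ and $N$. Here $N=2m$ for $\cW$ and $N\le m^k$ for $\cD_k$.

\subsection{The Exact Price}\label{sec:price}

\begin{defn}[Price]\label{def:price}
For a class $\cC$ of covariances and $L>0$, let
\[
\cR_L(\cC)=\inf_{\hat\theta}\ \sup_{\theta^*\in\R^p,\ \Sigma_*\in\cC}\ \E\min\Big\{\frac{|\hat\theta-\theta^*|^2}{p\,\tau_*^2},\,L\Big\},
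\]
where estimators may be randomized. The \emph{upper} and \emph{lower price} of $\cC$ are the limits, as $L\to\infty$, of $\limsup_n\cR_L(\cC)$ and $\liminf_n\cR_L(\cC)$. If they agree, their common value is the \emph{price}.
\end{defn}

The truncation is the customary one in local asymptotic minimax theory. Our lower bounds use the Fisher information of the noise after averaging over the unknown graph.

\begin{lemm}\label{lem:vt}
Draw $\Sigma_*$ from a finitely supported prior on $\cC$ under which $\tr\Omega$ is constant. Let $f$ be the resulting marginal density of $E$, and let $J=\E|\nabla\log f(E)|^2$. Then, for every $p$,
\[
\cR_L(\cC)\ge\Big(\frac{J}{n\tr\Omega}+\frac{4\pi^2}{L}\Big)^{-1}.
\]
\end{lemm}

The following is our main result.

\begin{theo}\label{thm:price}
Let $n,m\to\infty$ and $\beta\in[0,\infty]$.
\begin{enumerate}
\item[(a)] Suppose that $k\ge1$, $kp=o(n)$ and $(k\log m)/n\to\beta$. The lower price of $\cD_k$ is at least $1$, and its upper price is at most $e^{2\beta}$. If $k\to\infty$ and $\log k=o(\log m)$, the price equals $e^{2\beta}$. For fixed $k\ge2$, the lower price is at least $e^{2\beta(1-1/k)}$.
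\item[(b)] Suppose that $p=o(n)$, $n=o(m)$ and $(\log m)/n\to\beta$. Every class $\cC$ with $\cT_1\subseteq\cC\subseteq\cW$ has price $2e^{2\beta}$.
\item[(c)] If $n=o(m)$, the price of $\cT_2$ is infinite.
\end{enumerate}
The lower bounds hold without the conditions involving $p$.
\end{theo}

\textbf{Remark:} By (a), for $2\le k\le m^{o(1)}$ the oracle can be matched exactly when $n\gg k\log m$, and only then. For fixed $k$ and $0<\beta<\infty$, we bracket the price but do not determine it. The condition $n=o(m)$ in (b) and (c) cannot be dropped: when $n\gg m$, Theorem \ref{thm:sharp} with $k=m-1$ and $N=1$ gives the oracle constant for unrestricted $\Sigma_*$. All the results rely on the standard Gaussian design, which is narrower than the sub-Gaussian design of \cite{cb16}.

The factor $2$ has a simple source. A strong edge between a leaf and a hub adds almost equal amounts to the diagonal of $\Omega$ at its two ends. If many hubs have nearly identical noise, any of them can be used to denoise the leaf, so the leaf's share is recovered. Recovering the hub's share would require knowing which leaves belong to which hub.

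\newpage
\noindent{\LARGE\textbf{Supplementary Material}}
\appendix

\section{Preliminaries}

\subsection{Gaussian Matrices}

The first proposition combines the inequalities of Gordon and Chevet \cite{gordon85,gordon88} with Gaussian concentration. The second follows from \cite[Proposition 10.4]{hmt}.

\begin{prop}\label{prop:gordon}
Let $\Phi\in\R^{M\times p}$ be standard Gaussian and let $u>0$. With probability at least $1-2e^{-u^2/2}$, all unit vectors $v\in\cA$ satisfy $\sqrt{M-1}-w-u\le|\Phi v|\le\sqrt M+w+u$. For a fixed matrix $B$, with probability at least $1-e^{-u^2/2}$, they all satisfy $|B\Phi v|\le|B|+(w+u)\|B\|_2$.
\end{prop}

\begin{prop}\label{prop:smin}
A standard Gaussian matrix with $n\ge30$ rows and at most $n/2$ columns has smallest singular value below $1$ with probability at most $(2e/\sqrt n)^{n/2}$.
\end{prop}

\subsection{Random Codes and Fisher Information}

The next lemma is a Gaussian case of the soft-covering lemma and of the strong converse for channel coding \cite{wyner,hv,hayashi}. We include the proof.

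\begin{slem}\label{lem:code}
Let $c_1,\dots,c_H\sim\cN(0,aI_n)$, a uniform index $\iota\in\{1,\dots,H\}$ and $z\sim\cN(0,I_n)$ be independent. Let $y=c_\iota+\sqrt b\,z$ and $C=(c_1,\dots,c_H)$. For $\lambda\in(0,1]$, put
\[
\alpha=\big((1+a/b)^{(1+\lambda)n/2}/H\big)^\lambda .
\]
\emph{(i)} The law of $(y,C)$ is within total variation distance $\sqrt{\alpha/\lambda}$ of the law $Q$ under which $y\sim\cN(0,(a+b)I_n)$ is independent of $C$.

\noindent\emph{(ii)} The posterior probabilities $\pi_i=\P(\iota=i\mid y,C)$ satisfy $\E\pi_\iota\le2\sqrt\alpha$.
\end{slem}

\begin{proof}
Let $\ell_i$ be the ratio of the densities of $\cN(c_i,bI_n)$ and $\cN(0,(a+b)I_n)$ at $y$, and let $x=a/(a+b)$. Each coordinate contributes to $\log\ell_\iota$ an independent term distributed as $\frac12\log(1+a/b)+\sqrt x\,g_1g_2$, with $g_1,g_2$ independent standard normals. Since $1-\lambda^2x\ge(1-x)^{\lambda^2}$,
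\[
\E(\ell_\iota/H)^\lambda=H^{-\lambda}(1+a/b)^{\lambda n/2}(1-\lambda^2x)^{-n/2}\le\alpha .
\]
The relative entropy with respect to $Q$ is $\E\log(H^{-1}\sum_i\ell_i)$. Given $(\iota,y,c_\iota)$, each $\ell_i$ with $i\ne\iota$ has mean one. By Jensen's inequality and $\log(1+t)\le t^\lambda/\lambda$, the relative entropy is at most $\E\log(1+\ell_\iota/H)\le\alpha/\lambda$. Pinsker's inequality gives (i).

For (ii) we may assume $\alpha\le1$. Markov's inequality gives $\P(\ell_\iota>\sqrt\alpha H)\le\alpha^{1-\lambda/2}\le\sqrt\alpha$. Also
\[
\E\big[\pi_\iota\mathbf 1\{\ell_\iota\le\sqrt\alpha H\}\big]=\E_Q\sum_i\frac{\ell_i}{H}\,\pi_i\,\mathbf 1\{\ell_i\le\sqrt\alpha H\}\le\sqrt\alpha.\qedhere
\]
\end{proof}

\begin{slem}\label{lem:tv}
Let the law of $(U,C)$ be within total variation distance $\epsilon$ of a law $Q$ under which $U\sim\cN(0,vI_n)$ is independent of $C$. Let $y=U+\sqrt t\,z$, with $z\sim\cN(0,I_n)$ independent of $(U,C)$, and let $q(y\mid C)$ be its conditional density. Then
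\[
\E|\nabla_y\log q(y\mid C)|^2\le\frac n{v+t}+\frac{\epsilon n+\sqrt{2n}}t .
\]
\end{slem}

\begin{proof}
Let $\mu(y,C)=\E[z\mid y,C]$. The gradient equals $-\mu/\sqrt t$, so the left side is $(n-\E|z-\mu|^2)/t$. Under $Q$, the conditional law of $z$ given $(y,C)$ is Gaussian with covariance $\frac{v}{v+t}I_n$. A noncentral $\chi^2$ variable stochastically dominates a central one. Hence
\[
\E|z-\mu|^2\ge\E_Q\min\{|z-\mu|^2,n\}-\epsilon n\ge\frac v{v+t}\,\E\min\{\chi_n^2,n\}-\epsilon n\ge\frac{nv}{v+t}-\sqrt{2n}-\epsilon n.\qedhere
\]
\end{proof}

\section{Proofs for Section \ref{sec:coef}}

\subsection{Proof of Lemma \ref{lem:pivot}}

Condition on $E$. View $\cX$ as an $mn\times p$ matrix and $Z$ as a vector, and put
\[
U=\cX-Z\Delta^T/h,\qquad R'=R+hZ=E+\cX\Delta+hZ .
\]
These are jointly Gaussian. A row of $U$ and the corresponding entry of $R'$ have covariance $\Delta-\Delta=0$, so $U$ is independent of $R'$. Given $R'$, the vector $U^T\psi_h(R')$ is therefore centered Gaussian with covariance
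\[
|\psi_h(R')|^2\,(I_p+\Delta\Delta^T/h^2)\preceq(1+|\Delta|^2/h^2)\,I_p .
\]
Thus \eqref{eq:cx} holds with $U^T\psi_h(R')$ in place of $\zeta$. By \eqref{eq:score}, $\zeta=\E_Z[U^T\psi_h(R')]$, and Jensen's inequality gives \eqref{eq:cx}.

Write $D=D_h(R)$. The point projected in \eqref{eq:step} is $\theta^*+\zeta/D$. The error $u=\Pi_\cK(\theta^*+\zeta/D)-\theta^*$ lies in $\cA$, and the optimality condition for the projection gives $|u|^2\le\langle u,\zeta\rangle/D\le|u|\,|\Pi_\cA\zeta|/D$. \qed

\section{Proofs for Section \ref{sec:noise}}

\subsection{Proof of Lemma \ref{lem:slope}}

We follow the three steps of the construction.

\emph{Step 1: points.} Let $K$ be the Knothe map of at most $N$ centers, and let $\omega$ be the volume of the unit ball of $\R^{n'}$. The map is smooth. Its Jacobian matrix is triangular, with positive diagonal and determinant $\omega q$. The inequality of arithmetic and geometric means gives $\dv K\ge n'(\omega q)^{1/n'}$. Since $n'\ge2$,
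\[
\int(|y|^2+h^2)^{-(n'+\nu)/2}\,dy\le n'\omega\int_0^\infty t\,(t^2+h^2)^{-1-\nu/2}\,dt=\frac{n'\omega}{\nu h^\nu}.
\]
For any center $c$, write $x=h/\sqrt{|y-c|^2+h^2}$. Keeping only the component of $q$ at $c$, we get
\[
\dv K(y)\ge\frac{n'}h\Big(\frac\nu{n'N}\Big)^{1/n'}x^{1+\nu/n'}.
\]
Treating $x\ge e^{-1/\nu}$ and $x<e^{-1/\nu}$ separately shows that $x^{1+\nu/n'}\ge e^{-1/n'}(x-e^{-1/\nu})$. Put $\kappa_1=n'(\nu/(en'N))^{1/n'}\le n$. As $e^{-1/\nu}=(mn)^{-2}$,
\begin{equation}\label{eq:divK}
\dv K(y)\ge\frac{\kappa_1}{\sqrt{|y-c|^2+h^2}}-\frac1{m^2nh}.
\end{equation}

\emph{Step 2: subspaces.} Fix all rows except $r_j$. Let one of the affine subspaces $\cL$ have dimension $k'\le k$, and let the columns of $A$ be an orthonormal basis of its directions. Put $u=r_j-\Pi_\cL r_j$. Then $\hat c_\cL-\Pi_\cL r_j=A(GA)^\dagger Gu$, and $Gu$ is independent of $GA$. The formula for the mean of an inverse Wishart matrix yields
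\begin{equation}\label{eq:sketch}
\E_G|r_j-\hat c_\cL|^2=|u|^2\Big(1+\frac{k'}{n_0-k'-1}\Big)\le\frac{\dist(r_j,\cL)^2}{1-k/(n_0-1)} .
\end{equation}
Since $|v|\ge1$ in \eqref{eq:dj}, the subspace nearest to $r_j$ satisfies $\dist(r_j,\cL)^2+h^2\le d_j^2$.

Let $f\ge0$ be a Lipschitz function of $r_j$ that decays exponentially together with its gradient. For fixed $G$, the centers depend on $r_j$ only through $Gr_j$. They are therefore constant on each translate of $\ker G$, and the Knothe map takes values in $\ker G$. Integrate by parts on each translate. There is no boundary term, because $K$ is bounded. At each $r_j$, apply \eqref{eq:divK} to the center coming from the nearest $\cL$, using $|Pr_j-P\hat c_\cL|\le|r_j-\hat c_\cL|$. Then average over $G$. By Jensen's inequality, \eqref{eq:sketch} and \eqref{eq:kappa},
\begin{equation}\label{eq:weak}
-\int\langle F_j,\nabla f\rangle\,dr_j\ \ge\ \int\Big(\frac{\kappa+2}{d_j}-\frac1{m^2nh}\Big)f\,dr_j .
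\end{equation}

\emph{Step 3: weights.} Let $\nabla_j$ be the gradient in $r_j$, and let $\sigma_v(R)=\sqrt{|v^TR|^2+h^2|v|^2}$. By homogeneity,
\begin{equation}\label{eq:hom}
|v_j|\le\sigma_v/d_j\qquad\text{for all }v\in\cV\text{ and all }j.
\end{equation}
For $v\ne0$, it follows that $|\nabla_j\log\sigma_v|\le|v_j|/\sigma_v\le1/d_j\le1/h$. Each $\log d_l$ is a minimum of such functions. It is therefore Lipschitz, and $|\nabla_j\log d_l|\le1/d_j$ almost everywhere, for every $l$. The weights $a_j=1/(d_jV)$ satisfy $\sum_ja_j^2=1$ and $\nabla_j\log V=-\sum_la_l^2\,\nabla_j\log d_l$. Consequently $|\nabla_ja_j|\le2a_j/d_j$.

Let $\varphi$ be the density of $R+hZ$. By \eqref{eq:weak} with $f=a_j\varphi$,
\begin{align*}
D_h(R)&=-\sum_j\int a_j\langle F_j,\nabla_j\varphi\rangle
=\sum_j\Big(-\int\langle F_j,\nabla_j(a_j\varphi)\rangle+\int\varphi\,\langle F_j,\nabla_ja_j\rangle\Big)\\
&\ge\int\varphi\sum_ja_j\Big(\frac\kappa{d_j}-\frac1{m^2nh}\Big)\ \ge\ \kappa\,\E_ZV(R+hZ)-\frac1{nh}.
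\end{align*}
Apply \eqref{eq:hom} to row $j$ of $W$ and sum over $j$. The Cauchy--Schwarz inequality gives $V(R')\ge\tr W/\sqrt{|WR'|^2+h^2|W|^2}$ for all $R'$. Since $\E_Z|W(R+hZ)|^2=|WR|^2+nh^2|W|^2$, Jensen's inequality finishes the proof. \qed

\subsection{Proof of Lemma \ref{lem:trace}}

Write $\Omega=\sum_iu_iu_i^T$, where each $u_i$ has one or two nonzero entries. For a set $\cS$ of $m$ indices, let $U_\cS$ have columns $u_i$, $i\in\cS$. By the Cauchy--Binet formula, $\P(\cS)=\det(U_\cS)^2/\det\Omega$ is a probability distribution, and
\[
\P(i\in\cS)=1-\frac{\det(\Omega-u_iu_i^T)}{\det\Omega}=u_i^T\Sigma_*u_i .
\]
Hence
\[
\tr\Omega=\E\sum_{i\in\cS}\frac{|u_i|^2}{u_i^T\Sigma_*u_i}.
\]
If $\det U_\cS\ne0$, the expansion of the determinant provides a bijection $i\mapsto j(i)$ from $\cS$ to $\{1,\dots,m\}$ with $j(i)$ in the support of $u_i$. The principal submatrix of $\Sigma_*$ on this support has unit diagonal and size at most two, so its smallest eigenvalue is at least $1-\rho_{j(i)}$. The random sum is therefore at most $\sum_j(1-\rho_j)^{-1}$. \qed

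\subsection{Proof of Corollary \ref{cor:weights}}

In case (i), take $W=W'=\Omega$.

In case (ii), let $l(j)$ attain $\rho_j$, let $s_j\in\{\pm1\}$ be the sign of that correlation, and let $b_j=1/(2(1-\rho_j))$. The contrast $v^{(j)}=e_j-s_je_{l(j)}$ has variance $v^{(j)T}\Sigma_*v^{(j)}=1/b_j$. Let $W$ have rows $b_jv^{(j)}$. Then $(W\Sigma_*W^T)_{jj}=b_j=W_{jj}$, and $\cI=\sum_jb_j\ge\tr\Omega/2$ by Lemma \ref{lem:trace}. The least variance of a contrast with $v_j=1$ is $1/\Omega_{jj}$, so $b_j\le\|\Omega\|_2$. Thus $|W|^2=2\sum_jb_j^2\le2\|\Omega\|_2\cI$.

For each $l$, list the indices $j$ with $l(j)=l$ in decreasing order of $b_j$. If $j$ is first in its list, let row $j$ of $W'$ equal that of $W$. If $j$ immediately follows $i$, let it be
\[
b_j(v^{(j)}-s_js_iv^{(i)})=b_j(e_j-s_js_ie_i).
\]
This row has variance at most $4b_j$, by the triangle inequality and $b_i\ge b_j$. The diagonal and the Frobenius norm are unchanged. Each column of $W'$ has at most two nonzero off-diagonal entries, and each row has one. Hence $\|W'\|_2\le(1+\sqrt2)\max_jb_j\le3\|\Omega\|_2$. \qed

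\section{Proofs for Section \ref{sec:alt}}

\subsection{Proof of Theorem \ref{thm:iter}}

Apply Proposition \ref{prop:gordon} with $u=\sqrt M/4$, first to $\Phi$ and then to $\cX$ with $B=I_n\otimes W$. Since $1\le w\le\sqrt M/8$, with probability at least $1-3e^{-M/32}$ all $v\in\cA$ satisfy
\begin{gather}
\tfrac12\sqrt M\,|v|\le|\Phi v|\le2\sqrt M\,|v|,\label{eq:iso}\\
|W\cX v|\le\big(\sqrt n\,|W|+\sqrt M\,\|W\|_2\big)|v|.\label{eq:chevet}
\end{gather}

\emph{Possible iterates.} Fix $\Phi$ satisfying \eqref{eq:iso}. The set $\Phi\cK$ is then closed and convex, so the least-norm minimizer $\bar\theta(z)$ of $|\Phi\theta-z|$ over $\cK$ exists. (If it fails to exist for some other $\Phi$, define it arbitrarily.) Projection onto $\Phi\cK$ is nonexpansive, so $|\Phi(\bar\theta(z)-\theta^*)|\le|z-\Phi\theta^*|$. Let
\[
\mathcal Z_t=\{z\in(h_t/2)\mathbb Z^M:\ |z-\Phi\theta^*|\le h_t\sqrt M/2\}.
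\]
Then $|\bar\theta(z)-\theta^*|\le h_t$ for $z\in\mathcal Z_t$. Comparing volumes shows that $\mathcal Z_t$ has at most $(\frac32\sqrt{2\pi e})^M\le e^{2M}$ elements. These sets do not depend on the data.

For $z\in\mathcal Z_t$, apply \eqref{eq:cx} with $\theta=\bar\theta(z)$, $h=h_t$ and $f(\cdot)=\exp(\lambda|\Pi_\cA\cdot|)$, $\lambda>0$. The function $|\Pi_\cA\cdot|$ is convex and $1$-Lipschitz, so Gaussian concentration gives $\E f(\zeta)\le\exp(\sqrt2\lambda w+\lambda^2)$. Hence
\[
\P\big(|\Pi_\cA\zeta|>\sqrt2\,(w+\sqrt{6M})\big)\le e^{-3M}.
\]
So, outside an event of probability $Te^{-M}$, we have $|\Pi_\cA\zeta|\le4\sqrt M$ for all $t<T$ and all $z\in\mathcal Z_t$.

\emph{Contraction.} Suppose that $|\theta_t-\theta^*|\le h_t/8$. Both $|z_t-\Phi\theta_t|$ and $|\Phi(\theta_t-\theta^*)|$ are at most $h_t\sqrt M/4$, so $z_t\in\mathcal Z_t$. If the algorithm continues, \eqref{eq:step} gives
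\[
|\theta_{t+1}-\theta^*|\le\frac{4\sqrt M\,h_t}{64\sqrt M}=\frac{h_{t+1}}8 .
\]
The first claim follows by induction.

\emph{Stopping.} Suppose that the algorithm stops early at scale $h$. By Lemma \ref{lem:slope} and \eqref{eq:chevet},
\[
\frac{\kappa h\tr W}{|WE|+h\big(3\sqrt n\,|W|+\sqrt M\,\|W\|_2\big)}<64\sqrt M+\frac1n\le65\sqrt M .
\]
By \eqref{eq:size}, this rearranges to $\frac12\kappa h\tr W\le65\sqrt M\,|WE|$. If it does not stop early, then $h=2^{-T}h_0$. \qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Take $W,W',\cI$ from Corollary \ref{cor:weights}. On the first subsample, $\kappa$ is of order $n$. By \eqref{eq:rank}, $M\|\Omega\|_2=o(n\cI)$, so $W'$ eventually satisfies \eqref{eq:size}. Also $|W'E|=O_\P(\sqrt{n\cI})$. Theorem \ref{thm:iter} shows that $h=O_\P(\sqrt M\tau_*)$, and that $\Delta=\theta^*-\check\theta$ satisfies $|\Delta|\le h=\delta h'$ with probability tending to one. In particular,
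\begin{equation}\label{eq:small}
h'^2|W|^2=O_\P\Big(\frac{M\|\Omega\|_2\,\cI}{n\tr\Omega}\Big)=o_\P(\cI).
\end{equation}

Let $n_2=n-\lceil\delta n\rceil$. Given $(\check\theta,h)$, the $n_2$ columns of $R$ are independent with law $\cN(0,\Sigma_*+|\Delta|^2I_m)$. So $|WR|^2$ has conditional mean $n_2(\cI+|\Delta|^2|W|^2)$, and its conditional variance is at most $2/n_2$ times the squared mean. With \eqref{eq:small}, this gives
\[
|WR|^2+(n_2+1)h'^2|W|^2=(1+o_\P(1))\,n_2\cI .
\]
On the second subsample, $\kappa=(1+o(1))\,n_2e^{-\beta/(1-\delta)}$. Write $D=D_{h'}(R)$. By Lemma \ref{lem:slope} and $\cI\ge\tr\Omega/c_*$, there is a deterministic sequence $\bar\tau$ with
\[
\bar\tau^2=(1+o(1))\,\frac{c_*e^{2\beta/(1-\delta)}}{1-\delta}\,\tau_*^2
\]
such that the event $\cG_n=\{|\Delta|\le\delta h',\ D\ge1/\bar\tau-1/(n_2h')\}$ has probability tending to one.

Work on $\cG_n$. If $h'D\ge1$, then $1/D\le(1+1/n_2)\bar\tau$, and \eqref{eq:step} applies. If $h'D<1$, then $h'\le(1+1/n_2)\bar\tau$, and the error is $|\Delta|\le\delta h'$. In both cases
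\[
|\hat\theta-\theta^*|^2\le(1+1/n_2)^2\,\bar\tau^2\,\big(|\Pi_\cA\zeta|^2+\delta^2\big).
\]
Given any $(\check\theta,h)$ with $|\Delta|\le\delta h'$, inequality \eqref{eq:cx} bounds the conditional mean of $|\Pi_\cA\zeta|^2$ by $(1+\delta^2)w^2$. Since $w\ge1$, the theorem follows. \qed

\section{Proofs for Section \ref{sec:price}}

\subsection{Proof of Lemma \ref{lem:vt}}

Let $r=\sqrt L\,\tau_*/2$. Give the coordinates of $\theta^*$ independent priors with density $r^{-1}\cos^2(\pi t/(2r))$ on $[-r,r]$. This density has Fisher information $\pi^2/r^2$. Projecting an estimator onto $[-r,r]^p$ does not increase its error and makes the truncation at $L$ inactive.

After averaging over $\Sigma_*$, the likelihood is $f(Y-\cX\theta)$. The Fisher information for coordinate $i$ is $\E\langle\cX e_i,\nabla\log f(E)\rangle^2=J$. The van Trees inequality \cite{gl} bounds the Bayes mean squared error of a scalar parameter from below by the reciprocal of the sum of the data and prior informations. Applied to each coordinate given the others, it gives $(J+\pi^2/r^2)^{-1}$. Sum over the coordinates and divide by $p\tau_*^2$. \qed

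\subsection{Proof of Theorem \ref{thm:price}: Upper Bounds}

We may assume $\beta<\infty$. Take $\cK=\R^p$ and $w^2=p$. In (a), use $\cV_k$ with $N=m^k$ and set $s=k+1$. In (b), use $\cV_\pm$ and set $s=2$. It remains to find a start for Theorem \ref{thm:sharp} that works for all $\theta^*$ and all condition numbers.

Set aside $\lceil\delta n\rceil$ observations. On these, minimize $|v^T(Y-\cX\theta)|$ over $\theta\in\R^p$ and $s$-sparse unit vectors $v$. Let $\theta_0$ be a minimizing $\theta$, and let $h_0$ be eight times the minimum. If $v$ is supported in a set $\cS$ of size $s$, then
\[
(Y-\cX\theta)^Tv=A_\cS\begin{pmatrix}\big((\Sigma_*)_{\cS\cS}\big)^{1/2}v_\cS\\ v_\cS\otimes(\theta^*-\theta)\end{pmatrix},
\]
where $A_\cS$ is standard Gaussian with $s(p+1)=o(n)$ columns and does not depend on $(v,\theta)$. There are at most $m^s=e^{O(n)}$ sets $\cS$. By Proposition \ref{prop:smin}, with probability tending to one, every $A_\cS$ has smallest singular value at least $1$. On this event the minimum is attained and positive, and $h_0\ge8|\theta_0-\theta^*|$.

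Some row of the matrix $W$ in Corollary \ref{cor:weights} has $W_{jj}\ge\cI/m$. Normalized to unit length, this row has variance at most $1/W_{jj}\le2mn\tau_*^2$. Using it with $\theta=\theta^*$ shows that $h_0\le12mn\tau_*$ with probability tending to one.

Apply Theorem \ref{thm:sharp} to the other observations, with $T=\lceil\log_2(12mn)\rceil=O(n)$ and $M=\lceil\sqrt{np}\rceil$. Because $p=o(n)$, its hypotheses hold for large $n$ along every sequence of $(\theta^*,\Sigma_*)$ in the class. The complement of $\cG_n$ contributes at most $L\,\P(\cG_n^c)\to0$ to the truncated risk. Letting $\delta\to0$ gives $\limsup_n\cR_L\le c_*e^{2\beta}$ for every $L$. \qed

\subsection{Proof of Theorem \ref{thm:price}: Lower Bounds}

Lemma \ref{lem:vt} with $\Sigma_*=I_m$ shows that all the lower prices are at least $1$. Denote the rows of $E$ by $\varepsilon_j\in\R^n$. For a set $\cS$ of rows, let $J_\cS=\sum_{j\in\cS}\E|\nabla_{\varepsilon_j}\log f|^2$. Fix $\delta\in(0,1)$.

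\medskip
\textbf{Trees.} We choose $s>0$, an integer $H$ and a constant $\lambda\in(0,1]$ such that
\begin{equation}\label{eq:choice}
H+H/s=o(m),\qquad (1+s)^{(1+\lambda)n/2}/H\to0 .
\end{equation}
Whenever $n=o(m)$, one can take $s=1/n$, $H=\lfloor\sqrt{m/n}\rfloor$ and $\lambda=1$. If $\beta>0$, one can instead take any constant $s$ with $1<1+s<e^{2\beta}$, together with $H=\lfloor m/n\rfloor$ and a small enough $\lambda$.

Put $b=1/n$, $a=(1-\delta)sb$ and $\rho^2=1-a/(1-b)$. The tree has a root $0$, hubs $i=1,\dots,H$, and $m'=m-H-1$ leaves. Under the prior, each leaf $l$ independently chooses a uniform hub $\iota_l$. With independent $z_j\sim\cN(0,I_n)$, set
\[
\varepsilon_0=z_0,\qquad \varepsilon_i=\rho\,\varepsilon_0+\sqrt{1-\rho^2}\,z_i,\qquad \varepsilon_l=\sqrt{1-b}\;\varepsilon_{\iota_l}+\sqrt b\,z_l .
\]
Every choice gives a covariance in $\cT_1$. A leaf adds $1/b$ to its own diagonal entry of $\Omega$ and $(1-b)/b$ to that of its hub. So $\tr\Omega$ and the sum over hubs do not depend on the choices, and
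\begin{equation}\label{eq:traces}
\tr\Omega\ge m'(2-b)/b,\qquad \sum_{i=1}^H\Omega_{ii}\ge m'(1-b)/b .
\end{equation}

The vectors $c_i=\sqrt{1-b}\,(\varepsilon_i-\rho\,\varepsilon_0)$ are independent with law $\cN(0,aI_n)$, and
\[
\varepsilon_l-\rho\sqrt{1-b}\;\varepsilon_0=c_{\iota_l}+\sqrt b\,z_l .
\]
Thus each leaf is in the setting of Lemma \ref{lem:code}. The density $f$ is the Gaussian density of the root and the hubs, multiplied by $\prod_lq(\varepsilon_l\mid\varepsilon_1,\dots,\varepsilon_H)$, where $q$ is the uniform mixture of the laws $\cN(\sqrt{1-b}\,\varepsilon_i,bI_n)$. We bound the three contributions to $J$.

\emph{Root.} The factors $q$ do not involve $\varepsilon_0$. Hence $J_{\rm root}\le n(1+H/a)=o(nm/b)$, by \eqref{eq:choice}.

\emph{Hubs.} Let $\pi_{li}$ be the posterior probability that $\iota_l=i$. Then
\[
\nabla_{\varepsilon_i}\log f=-\frac{z_i}{\sqrt{1-\rho^2}}+\frac{\sqrt{1-b}}b\sum_l\pi_{li}\big(\varepsilon_l-\sqrt{1-b}\,\varepsilon_i\big).
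\]
Given the root and the hubs, the summands are independent. They are also centered, being multiples of the gradient of $\log q$ with respect to a parameter. Furthermore,
\[
\sum_i\E\big[\pi_{li}^2\,|\varepsilon_l-\sqrt{1-b}\,\varepsilon_i|^2\big]=b\,\E\big[\pi_{l\iota_l}|z_l|^2\big]\le b\,(\E\pi_{l\iota_l})^{1/2}(\E|z_l|^4)^{1/2}=o(bn),
\]
by Lemma \ref{lem:code}(ii) and \eqref{eq:choice}. Therefore
\begin{equation}\label{eq:hubs}
J_{\rm hubs}\le nH/a+o(nm/b)=o(nm/b).
\end{equation}

\emph{Leaves.} Split $\sqrt b\,z_l$ into independent Gaussian parts of variances $(1-\delta)b$ and $\delta b$. By Lemma \ref{lem:code}(i) and \eqref{eq:choice}, the sum of $c_{\iota_l}$ and the first part satisfies the hypothesis of Lemma \ref{lem:tv} with $\epsilon=o(1)$. That lemma, with $t=\delta b$, gives
\[
J_{\rm leaves}\le\frac{m'n}{a+b}+o(nm/b).
\]

Adding the three bounds and using \eqref{eq:traces}, we find
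\[
\frac J{n\tr\Omega}\le\frac1{2(1+(1-\delta)s)}+o(1).
\]
With $s=1/n$, Lemma \ref{lem:vt} shows that the lower price is at least $2$. If $\beta>0$, let $\delta\to0$ and $1+s\uparrow e^{2\beta}$ to obtain $2e^{2\beta}$. This proves (b).

\medskip
\textbf{Splitting vertices.} The remaining bounds use a device that concentrates the trace on a chosen set $\cS$ of rows. For $j\in\cS$, replace $\varepsilon_j$ by the two rows
\[
\varepsilon_j'\sim\cN(0,I_n),\qquad \varepsilon_j''=\sqrt{1-\gamma^2}\,\varepsilon_j'+\gamma\,\varepsilon_j ,
\]
where $0<\gamma<1$ and the $\varepsilon_j'$ are new independent vectors. The variances remain one. In the graph, $j$ becomes two adjacent vertices, each joined to the former neighbors of $j$.

The new density is proportional to the product of the standard Gaussian densities of the $\varepsilon_j'$ and of $f$, evaluated at $\varepsilon_j=(\varepsilon_j''-\sqrt{1-\gamma^2}\,\varepsilon_j')/\gamma$. Differentiating gives
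\[
J^{\rm new}=J_{\cS^c}+\frac{2-\gamma^2}{\gamma^2}J_\cS+n\,\#\cS,\qquad
\tr\Omega^{\rm new}=\sum_{j\notin\cS}\Omega_{jj}+\frac{2-\gamma^2}{\gamma^2}\sum_{j\in\cS}\Omega_{jj}+\#\cS .
\]
Suppose that both partial traces are constant under the prior. Letting $\gamma\to0$ at fixed $n$, we see that for any class containing the split models, Lemma \ref{lem:vt} holds with $J/(n\tr\Omega)$ replaced by
\begin{equation}\label{eq:split}
\frac{J_\cS}{n\sum_{j\in\cS}\Omega_{jj}} .
\end{equation}

\medskip
\textbf{Treewidth two.} Take the tree above with $s=1/n$ and with $H$ fewer leaves, and split every hub. The resulting graph has $m$ vertices. The bags $\{0,i',i''\}$ and $\{l,\iota_l',\iota_l''\}$ form a tree decomposition of width two. By \eqref{eq:traces} and \eqref{eq:hubs}, the ratio \eqref{eq:split} tends to zero. Hence $\liminf_n\cR_L(\cT_2)\ge L/(4\pi^2)$, which proves (c).

\medskip
\textbf{Maximum degree $k$.} Let $k\ge2$ and $\log k=o(\log m)$, and put $\beta_0=\lim(k-1)(\log m)/n$. It suffices to show that the lower price is at least $e^{2\beta_0}$, and we may assume $\beta_0>0$. Fix $\beta'\in(0,\beta_0)$, and define $s$, $b$ and $v_i$ by
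\[
(1+s)^{k-1}=e^{2\beta'},\qquad \frac1b=(1-\delta)e^{2\beta'}+\delta,\qquad v_i=(1-\delta)\,b\,(1+s)^i .
\]
Then $v_{k-1}+\delta b=1$. Take $m-2$ independent standard Gaussian rows. Among them, fix $k-1$ disjoint blocks $(\varepsilon_{i,1},\dots,\varepsilon_{i,H})$ of size $H=\lfloor(m-2)/(k-1)\rfloor$. With independent uniform indices $\iota_i$ and an independent $z\sim\cN(0,I_n)$, add the row
\[
\varepsilon_0=\sum_{i=1}^{k-1}\sqrt{s\,v_{i-1}}\;\varepsilon_{i,\iota_i}+\sqrt b\,z .
\]
Its entries have variance one. We have $\Omega_{00}=1/b$, and $\tr\Omega$ does not depend on the indices. After vertex $0$ is split, the graph consists of a clique on $k+1$ vertices and isolated vertices. The split model therefore lies in $\cD_k$.

We have $\log H\sim\log m$ and $\frac n2\log(1+s)=n\beta'/(k-1)\le(\beta'/\beta_0+o(1))\log H$. So, for a small constant $\lambda$, the distance in Lemma \ref{lem:code}(i) at variance ratio $s$ is at most $m^{-c}$ for large $n$, where $c>0$ is a constant.

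Write $\varepsilon_0=U+\sqrt{\delta b}\,z'$, where $U$ consists of the sum over the blocks and an independent $\cN(0,v_0I_n)$ term. For $i=1,\dots,k-1$ in turn, replace the sum of $\sqrt{s\,v_{i-1}}\,\varepsilon_{i,\iota_i}$ and the current $\cN(0,v_{i-1}I_n)$ term by an independent $\cN(0,v_iI_n)$ vector. The blocks are independent, so each replacement changes the joint law of $U$ and the $m-2$ rows by at most $m^{-c}$ in total variation. At the end, $U$ has law $\cN(0,v_{k-1}I_n)$ and is independent of those rows. The total change is at most $km^{-c}=o(1)$.

Since $b$ is a constant, Lemma \ref{lem:tv} gives $J_{\{0\}}\le(1+o(1))\,n$. The ratio \eqref{eq:split} is then at most $b+o(1)$, so the lower price is at least $1/b$. Letting $\delta\to0$ and $\beta'\uparrow\beta_0$ proves (a). \qed

\end{document}
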